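\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Baire}{\mathcal{N}}
\newcommand{\Seq}{\mathrm{Seq}}
\newcommand{\pref}{\succcurlyeq}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\Pthree}{\boldsymbol{\Pi}^0_3}
\newcommand{\Stwo}{\boldsymbol{\Sigma}^1_2}
\newcommand{\Dtwo}{\boldsymbol{\Delta}^1_2}

\begin{document}

\title{Incomplete Conditional Preferences and their\\ Measurable Multi-Utility Representations}
\author{Claude}
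\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Borel families of state-dependent, possibly incomplete preferences on a Polish space.
We prove that countable continuous multi-utility representations can be chosen in a universally measurable way over all states in which they exist.
Neither completeness nor compactness is assumed.
The proof rests on a characterization of continuous representability by an infinite money-pump game.
The complexity of this game is optimal: on every Polish space which is not $\sigma$-compact, the possible sets of representable states are exactly the sets defined by games with $\Pthree$ payoff, and a Borel choice of representations can be impossible.
In contrast, for $2\leq n<\infty$, the statement that $n$ continuous utilities can be chosen measurably whenever they exist in every state is equivalent to the Lebesgue measurability of all $\Dtwo$ sets of reals.
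It is therefore independent of ZFC.

\medskip
\noindent\textbf{Keywords:} Conditional Preferences, Multi-Utility, Measurable Utility Theorem, Infinite Games.

\noindent\textbf{MSC:} 91B16, 03E15, 28B20, 54F05. \quad\textbf{JEL:} C60, D81.
\end{abstract}

\section{Introduction}

When preferences depend on an uncertain state, a numerical representation is of little use unless it is measurable in that state.
Consider a couple choosing a consumption plan.
In each state both partners have a continuous utility, and one plan is preferred to another when they agree.
An observer knows the joint ranking as a Borel function of the state, but not the individual utilities.
Can the observer describe this ranking by continuous utilities which are random variables?
We show that this is always possible with countably many utilities.
Whether it is always possible with two, or with any finite number, cannot be decided from the usual axioms of set theory.

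For complete preferences, this is the measurable utility problem of Aumann \cite{aumann69}.
It was studied by Wesley \cite{wesley}, Mauldin \cite{mauldin} and Burgess \cite{burgess85}, and settled by Jackson and Mauldin \cite{jm}: a Borel family of continuous complete preferences on Borel subsets of a Polish space has a jointly Borel family of continuous utilities.
Drapeau and Jamneshan \cite{dj} approach it through conditional set theory.
They prove a conditional version of Debreu's theorem \cite{debreu} for preferences which are \emph{locally complete}, meaning that enough information resolves every comparison.

The ranking of the couple is not of this kind, since information does not remove a conflict of tastes.
It is incomplete in the sense of Aumann \cite{aumann62}.
Such preferences are represented by the strictly increasing functions of Richter \cite{richter} and Peleg \cite{peleg}, or by the multi-utilities of Ok \cite{ok} and Evren and Ok \cite{eo}.
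On separable metrizable spaces which are locally compact, Levin \cite{levin} obtained continuous representations for all closed preorders; see Minguzzi \cite{minguzzi} for extensions.
Without local compactness, closedness no longer suffices, see Bosi and Herden \cite{bh}.
We are not aware of a measurable representation theorem for general incomplete preferences in that setting, which includes all infinite-dimensional separable Banach spaces.

The difficulty is that the continuous increasing functions are then described by a coanalytic condition, to which the usual measurable selection theorems do not apply.
The Gap Lemma is of no help either, since it concerns linear orders.
We replace it by a game.
A sceptic describes alternatives with growing precision, and the agent must eventually round off each description without becoming exposed to a money pump.
For Borel families on Polish spaces, this leads to the following results.
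\begin{itemize}
\item Countable continuous multi-utilities, and continuous Richter--Peleg utilities, can be chosen universally measurably wherever they exist (Theorem \ref{thm:main}).
\item The states in which they exist form a set in the game class $\Game\Pthree$.
On a space which is not $\sigma$-compact every set of this class occurs, and the Borel conclusion of \cite{jm} fails, even for closed preorders which are representable in every state (Theorem \ref{thm:complexity}).
\item For a finite number $n\geq 2$ of utilities, the corresponding class is $\Stwo$, and the measurable representation theorem is independent of ZFC (Theorem \ref{thm:finite}).
The examples here live on the space of irrationals.
\end{itemize}

Several ingredients come from elsewhere.
Building a function from chains of small open sets is a classical device of metrization and of ordered uniform spaces \cite{frink,nachbin}.
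The passage from determinacy to measurability is an argument of Solovay and of Fenstad and Normann \cite{fn}, and forcing was already used in this subject by Wesley.
The closest complexity results that we know are those of Saint Raymond on quasi-bounded trees \cite{sr} and of Debs and Saint Raymond on connectedness \cite{dsr}.
Our lower bound follows all replies of one player simultaneously, in the spirit of Miyano and Hayashi \cite{mh}.
The proof of Theorem \ref{thm:finite} adapts the idea of Michael and Stone \cite{ms} that analytic metric spaces are quotients of the irrationals.
Measurability of $\Dtwo$ sets was earlier shown by Levy to govern measurable selections of Nash equilibria, see \cite{levy} and the discussion in \cite{zoble}.

Section \ref{sec:preorders} fixes the framework.
Countable representations are treated in Section \ref{sec:multi} and finite ones in Section \ref{sec:finite}.
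Section \ref{sec:rounding} presents the game and derives the main representation theorem from it.
The remaining proofs are in Appendix \ref{app}.

\section{Conditional Preorders}\label{sec:preorders}

Throughout, $\Omega$ is a standard Borel space of states, $\mathcal U$ is its $\sigma$-algebra of universally measurable sets, and $X$ is a Polish space with Borel $\sigma$-algebra $\mathcal B(X)$.
We write $\N=\{0,1,\dots\}$, $\Baire=\N^\N$, and $\Seq$ for the set of finite sequences in $\N$.
The initial segment of length $j$ of a sequence $b$ is $b\res j$.

We use the following facts from \cite{kechris}.
Analytic sets are universally measurable.
An analytic subset of a product of two Polish spaces has a universally measurable selector on its projection (Jankov--von Neumann), and a coanalytic one has a selector with coanalytic graph (Kond\^o).
A set is $\Stwo$ if it is a projection of a coanalytic set, and $\Dtwo$ if both it and its complement are $\Stwo$.
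A set is $\Pthree$ if it is a countable intersection of $F_\sigma$ sets.
Games in which two players, I and II, alternately choose natural numbers are determined if the winning set of II is $\Pthree$ \cite{davis}.

Let $\pref$ be a preorder, that is, a reflexive and transitive relation, with symmetric part $\sim$ and strict part $\succ$.
A real function $u$ is \emph{increasing} if $x\pref y$ implies $u(x)\geq u(y)$.
It is a \emph{Richter--Peleg utility} if, in addition, $x\succ y$ implies $u(x)>u(y)$.
A family $(u_j)$ is a \emph{multi-utility} if
\[
x\pref y\quad\text{if and only if}\quad u_j(x)\geq u_j(y)\text{ for every }j .
\]
On a separable metrizable space, every continuous multi-utility contains a countable one, by the Lindel\"of property of the square.
Then $\sum_j2^{-j}\arctan u_j$ is a continuous Richter--Peleg utility.

\begin{definition}
A \emph{Borel family} consists of preorders $\pref_\omega$ on sets $X_\omega\subseteq X$, $\omega\in\Omega$, such that $\{(\omega,x,y):x\pref_\omega y\}$ is Borel.
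It is a family \emph{on $X$} if $X_\omega=X$ for every $\omega$, and \emph{closed} if each $\pref_\omega$ is closed in $X_\omega\times X_\omega$.
We denote by $\Omega_\infty$, $\Omega_n$ and $\Omega_{\mathrm{RP}}$ the sets of states in which $\pref_\omega$ has, respectively, a continuous multi-utility, a continuous multi-utility with $n$ members, and a continuous Richter--Peleg utility.
\end{definition}

By reflexivity, $\{(\omega,x):x\in X_\omega\}$ is Borel.
For a closed family of complete preorders, Debreu's theorem gives $\Omega_1=\Omega$.
The next example, of a type familiar from general topology, shows what goes wrong without completeness.

\begin{example}\label{ex:pump}
Take isolated points $a_{m,k},b_{m,k},p_{m,k},q_{m,k}$ for $m,k\in\N$, and further points $a$, $b$, $o_m$.
The basic neighborhoods of $a$ are $\{a\}\cup\{a_{m,k}:m\geq m_0,\ k\in\N\}$, and likewise for $b$.
Those of $o_m$ are $\{o_m\}\cup\{p_{m,k},q_{m,k}:k\geq k_0\}$.
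On this countable Polish space, let $a_{m,k}\sim p_{m,k}$ and $q_{m,k}\sim b_{m,k}$ be the only non-trivial comparisons.
This preorder is closed.
Yet every continuous increasing $u$ satisfies $\lim_k|u(a_{m,k})-u(b_{m,k})|=0$ for each $m$, and so $u(a)=u(b)$.
\end{example}

Now fix a Borel family on $X$, a compatible metric $d$ on $X$, and a Borel probability $\mathbb P$ on $\Omega$.
Let $L^0(X)$ be the set of Borel acts $\xi:\Omega\to X$ modulo almost sure equality.
The \emph{induced conditional preorder} is
\[
\xi\pref\eta\quad\text{if and only if}\quad \xi(\omega)\pref_\omega\eta(\omega)\text{ almost surely}.
\]
It is consistent and stable in the sense of \cite{dj}, and it is locally complete if every $\pref_\omega$ is complete.

A map $U:L^0(X)\to L^0(\R)$ is a \emph{conditional function} if $U(\xi)=U(\eta)$ almost surely on $\{\xi=\eta\}$.
It is \emph{conditionally continuous} if, for every $\xi$ and every random variable $\varepsilon>0$, there is a random variable $\delta>0$ such that $d(\xi,\eta)\leq\delta$ implies $|U(\xi)-U(\eta)|\leq\varepsilon$.
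A \emph{conditional multi-utility} is a family of conditional functions $U_j$ such that $\xi\pref\eta$ if and only if $U_j(\xi)\geq U_j(\eta)$ for every $j$.
These inequalities are understood almost surely.

\begin{proposition}\label{prop:conditional}
Let $J$ be finite or countable.
The conditional preorder induced by a Borel family on $X$ has a conditionally continuous conditional multi-utility indexed by $J$ if and only if there are Borel functions $u_j:\Omega\times X\to\R$, $j\in J$, such that $(u_j(\omega,\cdot))_{j\in J}$ is a continuous multi-utility of $\pref_\omega$ for almost every $\omega$.
\end{proposition}

Correspondences of this kind are known in conditional analysis, compare \cite{jkz}.
A proof is included in Appendix \ref{app:conditional}.

\section{Conditional Multi-Utility Representations}\label{sec:multi}

The main result provides one measurable sequence which, in every state, distinguishes all that continuous increasing functions can distinguish.
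No reference probability is involved.

\begin{theorem}\label{thm:main}
For every Borel family there are $\mathcal U\otimes\mathcal B(X)$-measurable functions $u_j:\Omega\times X\to[0,1]$, $j\in\N$, such that in every state $\omega$:
\begin{enumerate}[label=(\roman*)]
\item each $u_j(\omega,\cdot)$ is continuous and increasing on $X_\omega$;
\item if $x,y\in X_\omega$ and $v(x)>v(y)$ for some continuous increasing $v:X_\omega\to\R$, then $u_j(\omega,x)>u_j(\omega,y)$ for some $j$.
\end{enumerate}
In particular, $(u_j(\omega,\cdot))_j$ is a continuous multi-utility for every $\omega\in\Omega_\infty$, and $\sum_j2^{-j}u_j(\omega,\cdot)$ is a continuous Richter--Peleg utility for every $\omega\in\Omega_{\mathrm{RP}}$.
\end{theorem}

The proof is given in Section \ref{sec:rounding}.

\begin{corollary}\label{cor:conditional}
For a Borel family on $X$ and a Borel probability on $\Omega$, the induced conditional preorder has a countable conditionally continuous conditional multi-utility if and only if almost every state belongs to $\Omega_\infty$.
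\end{corollary}

\begin{proof}
A $\mathcal U\otimes\mathcal B(X)$-measurable function agrees with a Borel function outside $N\times X$ for some null set $N$.
Apply Theorem \ref{thm:main} and Proposition \ref{prop:conditional}.
\end{proof}

Next we determine how complicated the set of representable states is, and we show that Borel measurability cannot be achieved in Theorem \ref{thm:main}.

\begin{definition}
A set $A\subseteq\Omega$ is a \emph{game set} if, for some Polish topology generating the Borel sets of $\Omega$, there is a $\Pthree$ set $W\subseteq\Omega\times\Baire$ such that
\[
A=\{\omega:\text{II has a strategy which forces the play into the section }W_\omega\}.
\]
\end{definition}

Up to the choice of the topology, this is the class $\Game\Pthree$ of \cite{moschovakis}.
It contains all analytic and all coanalytic sets, since either player can be asked to write down a witness.

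\begin{theorem}\label{thm:complexity}
\begin{enumerate}[label=(\roman*)]
\item For every Borel family, $\Omega_\infty$ and $\Omega_{\mathrm{RP}}$ are game sets.
\item Let $X$ be Polish and not $\sigma$-compact.
For every game set $A$ there is a closed Borel family on $X$ with $\Omega_\infty=\Omega_{\mathrm{RP}}=A$.
\item Let $X$ be as in (ii), and let $A$ and $\Omega\setminus A$ be game sets.
There is a closed Borel family on $X$ with $\Omega_\infty=\Omega$ and the following property.
If $u(\omega,\cdot)$ is a continuous Richter--Peleg utility for every $\omega$, then $A$ belongs to the $\sigma$-algebra generated by the Borel sets and the functions $u(\cdot,x)$, $x\in X$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (ii) and (iii) apply to every infinite-dimensional separable Banach space.
An axiom which imposes a Borel condition on all sequences of alternatives holds on a coanalytic set of states.
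By (ii), no such axiom characterizes continuous multi-utility representability on these spaces.

Taking $A$ analytic and not Borel in (iii) excludes a Borel Richter--Peleg utility, hence also a countable Borel multi-utility.
More is true.
Burgess \cite{burgess83} showed that Kolmogorov's $R$-sets are the sets defined by games with $\boldsymbol\Delta^0_3$ payoff, so (iii) applies to each of them.
They strictly include the $C$-sets, which form the smallest $\sigma$-algebra containing the Borel sets and closed under the Suslin operation.
Thus the $C$-measurability obtained in \cite{mauldin} for complete preferences fails as well.
\end{remark}

\section{Representations with Finitely Many Utilities}\label{sec:finite}

Theorem \ref{thm:main} may use infinitely many functions even though two suffice in each state.
The next result shows that ZFC cannot prove that finitely many are enough.

\begin{theorem}\label{thm:finite}
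Fix an integer $n\geq2$.
The sets $\Omega_n$ arising from Borel families are exactly the $\Stwo$ subsets of $\Omega$, and each of them arises from a closed Borel family on $\Baire$.
Moreover, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Every $\Dtwo$ set of reals is Lebesgue measurable.
\item For all $\Omega$ and $X$ and every Borel family with $\Omega_n=\Omega$, there are $\mathcal U\otimes\mathcal B(X)$-measurable functions $u_1,\dots,u_n$ which form a continuous multi-utility in every state.
\item For $\Omega=[0,1]$ with Lebesgue measure and every closed Borel family on $\Baire$ with $\Omega_2=\Omega$, the induced conditional preorder has a finite conditionally continuous conditional multi-utility.
\end{enumerate}
\end{theorem}

Statement (a) is false in G\"odel's constructible universe, and true under Martin's axiom with the negation of the continuum hypothesis, see \cite{jech,martinsolovay}.
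Hence, if ZFC is consistent, it neither proves nor refutes (b) and (c).

\begin{remark}
For $n=1$, statement (b) is a theorem of ZFC, even with Borel functions \cite{jm}.
For countably many functions it is a theorem of ZFC by Theorem \ref{thm:main}.
The undecidable cases are exactly those in between.
Our examples use that $\Baire$ is zero-dimensional, and we make no claim about (b) restricted to connected spaces.
\end{remark}

\section{Rounding Lemma}\label{sec:rounding}

A \emph{tree} is a non-empty subset of $\Seq$ closed under initial segments.
A \emph{branch} of it is a $\beta\in\Baire$ all of whose initial segments lie in the tree.
A \emph{presentation} of a metrizable space $Y$ consists of a tree $T$ and open sets $V_s\subseteq Y$, $s\in\Seq$, which decrease as $s$ is extended, such that for each branch $\beta$ the sets $V_{\beta\res j}$ form a neighborhood base of some point, and every point arises in this way.
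We think of $s$ as an imprecise description of an alternative.

\begin{lemma}\label{lem:presentation}
Give $\Omega$ a compatible Polish topology and let $B\subseteq\Omega\times X$ be analytic and non-empty.
There are non-empty open sets $V_s\subseteq X$, decreasing as $s$ is extended and with $V_\emptyset=X$, and trees $T_\omega$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\{\omega:s\in T_\omega\}$ is closed for each $s$;
\item for every $\beta\in\Baire$ the sets $V_{\beta\res j}$ form a neighborhood base of a point $\pi(\beta)\in X$, the map $\pi$ is continuous, and it maps the branches of $T_\omega$ onto the section $B_\omega$.
\end{enumerate}
In particular, $T_\omega$ and the sets $V_s\cap B_\omega$ present $B_\omega$.
\end{lemma}

\begin{proof}
Let $(\pi_0,\pi):\Baire\to B$ be continuous and onto, and let $[s]\subseteq\Baire$ be the set of extensions of $s$.
For $s\neq\emptyset$, let $V_s$ be the open $2^{-|s|}$-neighborhood of $\pi([s])$, and put $s$ into $T_\omega$ if $\omega$ lies in the closure of $\pi_0([s])$.
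Put $\emptyset$ into every $T_\omega$.
By continuity, the sets $V_{\beta\res j}$ shrink to $\pi(\beta)$, and $\beta$ is a branch of $T_\omega$ exactly when $\pi_0(\beta)=\omega$.
\end{proof}

Given a preorder on a presented space, write $O\rhd O'$ if $x\pref x'$ for some $x\in O$ and $x'\in O'$, and write $s\rhd s'$ for $V_s\rhd V_{s'}$.
The game uses only this countable information.

\begin{definition}
A \emph{frame} $(T,\rhd,l,h)$ consists of a tree $T$, two elements $l,h\in\Seq$, and a relation $\rhd$ on $\Seq$ which is preserved when either argument is replaced by an initial segment.
A \emph{pump} is a finite, possibly empty, list $s_1,\dots,s_r$ with
\[
l\rhd s_1\rhd\dots\rhd s_r\rhd h .
\]
The \emph{rounding game} of the frame has a register for each $c\in\N$, initially containing $\emptyset$.
In each turn, player I either passes or appends one number to the content of one register, keeping that content in $T$.
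Player II may then \emph{round} this register, if she has not done so before.
Its content at that moment is recorded as its \emph{value}.
She wins if
\begin{enumerate}[label=(R\arabic*)]
\item every register which is extended infinitely often is eventually rounded, and
\item no pump consists of values of pairwise distinct registers.
\end{enumerate}
A \emph{rounding scheme} is a sequence of sets $S_c\subseteq\Seq$ such that every branch of $T$ has an initial segment in each $S_c$, and there is no pump with $s_i\in S_{c_i}$ for pairwise distinct $c_1,\dots,c_r$.
\end{definition}

By rounding a register at $s$, the agent accepts one exchange between alternatives in $V_s$.
A pump leads her from $V_l$ to $V_h$ by such exchanges and by steps downwards in her preference.
In Example \ref{ex:pump}, suppose that $a\in V_l$ and $b\in V_h$.
Player I describes $a$ and $b$ in two registers until both are rounded, and then wins by describing $o_m$ in a third, for large $m$.

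A strategy may adapt the precision of one register to the contents of all the others, while a scheme fixes all precisions in advance.
The key fact is that adapting does not help.

\begin{lemma}[Rounding Lemma]\label{lem:rounding}
Player II has a winning strategy in the rounding game of a frame if and only if the frame has a rounding scheme.
\end{lemma}

\begin{proof}
Given a scheme, II rounds register $c$ at the first opportunity at which its content has an initial segment in $S_c$.
Then (R1) holds.
So does (R2), because a pump remains a pump when its entries are shortened.

Conversely, let $\sigma$ be a winning strategy.
Enumerate $\N\times(\Seq\setminus\{\emptyset\})$ as $(c_k,s_k)_{k\in\N}$, so that $(c,s)$ precedes $(c,s')$ whenever $s$ is a proper initial segment of $s'$.
For $z\in\{0,1\}^\N$ put
\[
C_c(z)=\{\emptyset\}\cup\{s_k:c_k=c,\ z_k=1\}.
\]
Let $K$ be the set of those $z$ for which every $C_c(z)$ is a subtree of $T$ that is linearly ordered by extension.
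The set $K$ is closed, hence compact.
Each $z\in K$ prescribes legal moves for I: in turn $k$ he passes if $z_k=0$, and extends register $c_k$ to $s_k$ if $z_k=1$.

For a register $c$ and a branch $\beta$ of $T$, let $K_{c,\beta}$ be the compact set of those $z\in K$ for which $C_c(z)$ is the set of initial segments of $\beta$.
Against each $z\in K_{c,\beta}$, the strategy $\sigma$ rounds $c$ at some turn, by (R1).
The play up to that turn depends on finitely many coordinates of $z$.
So the value of $c$ is a locally constant function on $K_{c,\beta}$, and it has finite range.
Let $s_{c,\beta}$ be an initial segment of $\beta$ which extends all these values, and let $S_c$ be the set of all $s_{c,\beta}$.

Suppose that $s_{c^1,\beta^1},\dots,s_{c^r,\beta^r}$ is a pump with pairwise distinct $c^1,\dots,c^r$.
As the registers are distinct, some $z\in K$ lies in every $K_{c^i,\beta^i}$.
In the play of $\sigma$ against $z$, the value of $c^i$ is an initial segment of $s_{c^i,\beta^i}$.
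These values form a pump, contradicting (R2).
\end{proof}

\begin{theorem}\label{thm:game}
Let $\pref$ be a preorder on a metrizable space $Y$ with a presentation $(T,(V_s))$, and let $l,h\in\Seq$.
Player II has a winning strategy in the rounding game of $(T,\rhd,l,h)$ if and only if there is a continuous increasing $u:Y\to[0,1]$ with $u=0$ on $V_l$ and $u=1$ on $V_h$.

Consequently, $\pref$ has a continuous multi-utility if and only if, whenever $y\not\pref x$, she has a winning strategy for some $l,h$ with $y\in V_l$ and $x\in V_h$.
It has a continuous Richter--Peleg utility if and only if this holds whenever $x\succ y$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rounding} we may work with schemes.
Given $u$, let $S_c$ be the set of those $s$ for which the oscillation of $u$ on $V_s$ is at most $2^{-c-2}$.
By continuity, every branch has an initial segment in $S_c$.
Along a pump with entries from distinct $S_c$, the function $u$ would rise from $0$ to $1$, whereas it can rise by at most $\sum_c2^{-c-2}=1/2$.
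So $(S_c)$ is a scheme.

Conversely, let $(S_c)$ be a scheme.
An \emph{$n$-cell} is a set of the form $\bigcap_{2^n\leq c<2^{n+1}}V_{s_c}$ with $s_c\in S_c$.
For each $n$, the $n$-cells form an open cover of $Y$.
Define
\begin{equation}\label{eq:u}
u(x)=1\wedge\inf\Big\{\sum_{i=1}^r2^{-n_i}:\ r\geq1,\ O_i\text{ is an $n_i$-cell},\ V_l\rhd O_1\rhd\dots\rhd O_r,\ x\in O_r\Big\}.
\end{equation}
A point of $V_l$ lies in an $n$-cell for every $n$, so $u=0$ on $V_l$.
If $x\pref y$, a chain for $x$ can be prolonged by an $n$-cell containing $y$, with $n$ arbitrarily large.
Hence $u(y)\leq u(x)$.
If $x$ and $y$ lie in a common $n$-cell, prolonging by that cell gives $|u(x)-u(y)|\leq2^{-n}$.
Hence $u$ is continuous.

Suppose that $u(x)<1$ for some $x\in V_h$.
A chain for $x$ with sum less than $1$ has, for each $n$, fewer than $2^n$ indices $i$ with $n_i=n$.
We may therefore choose pairwise distinct $c_i$ with $2^{n_i}\leq c_i<2^{n_i+1}$.
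Each $O_i$ is contained in $V_{s_i}$ for some $s_i\in S_{c_i}$, and $s_1,\dots,s_r$ is a pump.
This is a contradiction.

Finally, let $v$ be continuous and increasing with $v(x)>v(y)$.
Composing $v$ with a suitable continuous non-decreasing map $\R\to[0,1]$ gives a function equal to $1$ on some $V_h\ni x$ and to $0$ on some $V_l\ni y$.
Since there are only countably many pairs $(l,h)$, the last two assertions follow.
\end{proof}

The existence of a scheme is a $\Stwo$ condition, and such conditions need not admit measurable selections.
By the Rounding Lemma and determinacy, non-existence also has a witness, namely a winning strategy for I.
This is what makes the argument of \cite{fn} available.

\begin{lemma}\label{lem:selection}
Regard frames, and sequences of subsets of $\Seq$, as points of Cantor spaces.
The set of frames which have a rounding scheme is universally measurable, and on it a scheme can be chosen in a universally measurable way.
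\end{lemma}

\begin{proof}
Let $R(p,z)$ say that $p$ is not a frame, or $z=(0,z')$ where $z'$ codes a rounding scheme for $p$, or $z=(1,z')$ where $z'$ codes a winning strategy for I in the game of $p$.
This is a $\Pi^1_1$ formula without parameters.
The winning set of II is $\Pthree$.
So, by determinacy and Lemma \ref{lem:rounding}, ZFC proves that every $p$ has a $z$ with $R(p,z)$, and that for a frame the first coordinate of $z$ is $0$ exactly when a scheme exists.
The Novikov--Kond\^o--Addison theorem \cite[4E.4]{moschovakis} gives a $\Pi^1_1$ formula $R^*$ for which ZFC proves that $R^*$ implies $R$ and that every $p$ has exactly one $z$ with $R^*(p,z)$.
Call this point $\zeta(p)$.
It suffices to show that $\zeta$ is $\mu$-measurable for every Borel probability $\mu$.

By reflection, choose a countable transitive model $M$ of a sufficiently large finite fragment of ZFC which contains a code for $\mu$.
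We use standard facts about random reals and absoluteness \cite[Chapters 25 and 26]{jech}.
Almost every $p$ is $\mu$-random over $M$.
For such $p$, the extension $M[p]$ satisfies enough of ZFC to contain a $z$ for which $R^*(p,z)$ holds in $M[p]$.
Since $\Pi^1_1$ formulas are absolute for these models, $z=\zeta(p)$.
Like every real of $M[p]$, the point $z$ has the form $g(p)$ for a Borel function $g$ coded in $M$.
Thus the countably many coanalytic sets $\{p:R^*(p,g(p))\}$ cover almost every $p$, and on each of them $\zeta$ agrees with a Borel function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $B=\{(\omega,x):x\in X_\omega\}$ is non-empty, and apply Lemma \ref{lem:presentation} to it.
For open $O,O'\subseteq X$ write $O\rhd_\omega O'$ if $x\pref_\omega x'$ for some $x\in O$ and $x'\in O'$.
This holds on an analytic set of states.

Fix $l$ and $h$.
The map $\omega\mapsto(T_\omega,\rhd_\omega,l,h)$ is universally measurable, and compositions of universally measurable maps are universally measurable.
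By Lemma \ref{lem:selection}, the set $E$ of states whose frame has a scheme lies in $\mathcal U$, and on $E$ there is a $\mathcal U$-measurable choice $(S_c(\omega))_c$ of a scheme.
Define $u_{l,h}(\omega,x)$ by \eqref{eq:u} for $\omega\in E$, forming the cells from the sets $V_s\subseteq X$, and set it to $0$ for $\omega\notin E$.

A chain in \eqref{eq:u} is specified by finitely many integers and elements of $\Seq$.
For fixed such data, the pairs $(\omega,x)$ for which the chain is admissible form the product of a set in $\mathcal U$ and an open set.
So $u_{l,h}$ is $\mathcal U\otimes\mathcal B(X)$-measurable.
By the proof of Theorem \ref{thm:game}, applied to $X_\omega$, the countable family $(u_{l,h})$ satisfies (i) and (ii).
\end{proof}

\appendix

\section{Technical Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:conditional}}\label{app:conditional}

Let $(x_i)$ be dense in $X$.
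Given $(u_j)$, the maps $U_j(\xi)=u_j(\cdot,\xi)$ form a conditional multi-utility.
For conditional continuity take $\delta=1/k$, where $k=k(\omega)\geq1$ is least such that $|u_j(\omega,x_i)-u_j(\omega,\xi(\omega))|\leq\varepsilon(\omega)$ whenever $d(x_i,\xi(\omega))<2/k$.

Conversely, let $U$ be a conditionally continuous conditional function, and let $u(\cdot,x_i)$ be a Borel version of $U(x_i)$.
Then $U(\eta)=u(\cdot,\eta)$ almost surely on the event where $\eta$ takes values in $\{x_i:i\in\N\}$.
The oscillation $o(\omega,x)$ at $x$ of the function $x_i\mapsto u(\omega,x_i)$ is Borel in $(\omega,x)$.

Suppose that the projection of $\{o>0\}$ has positive probability.
The Jankov--von Neumann theorem gives an act $\xi$ with $o(\cdot,\xi)>0$ on a Borel set $E$ of positive probability.
Put $\varepsilon=(1\wedge o(\cdot,\xi))/3$ on $E$ and $\varepsilon=1$ elsewhere, and take the corresponding $\delta$.
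Choosing least indices, we find acts $\eta,\eta'$ within $\delta$ of $\xi$ which on $E$ take values among the $x_i$ and satisfy $|u(\cdot,\eta)-u(\cdot,\eta')|>2\varepsilon$.
This contradicts the choice of $\delta$.

So, outside a Borel null set, $u(\omega,\cdot)$ extends continuously to $X$.
Set $u=0$ on the null set.
The extension is jointly Borel.
Given $\xi$ and a constant $\varepsilon>0$, take the corresponding $\delta$, and an act $\eta$ with values among the $x_i$ such that $d(\xi,\eta)\leq\delta$ and $|u(\cdot,\xi)-u(\cdot,\eta)|\leq\varepsilon$.
Then $|U(\xi)-u(\cdot,\xi)|\leq2\varepsilon$.
Hence $U(\xi)=u(\cdot,\xi)$.

Apply this to each member $U_j$ of a conditional multi-utility.
Consider the two Borel sets of triples $(\omega,x,y)$ at which one or the other implication in the definition of a multi-utility fails.
If either had a projection of positive probability, we could select $(\xi,\eta)$ from it on an event of positive probability and put $\xi=\eta$ elsewhere.
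This pair would contradict the assumption on $(U_j)$.
\qed

\subsection{Proof of Theorem \ref{thm:complexity} (i)}

Fix a compatible Polish topology on $\Omega$.
Let $D$ be the Borel set of triples $(\omega,x,y)$ with $x,y\in X_\omega$ and $y\not\pref_\omega x$.
For $\Omega_{\mathrm{RP}}$, use $x\succ_\omega y$ instead.
We may assume that $D\neq\emptyset$.
Let $(\theta_0,\theta_1,\theta_2):\Baire\to D$ be continuous and onto, and use the notation from the proof of Theorem \ref{thm:main}.
For each list $e=(l,s_1,\dots,s_r,h)$, the set of states with $l\rhd_\omega s_1\rhd_\omega\dots\rhd_\omega s_r\rhd_\omega h$ is analytic.
Write it as the projection of a closed set $F_e\subseteq\Omega\times\Baire$.
Consider the following game in state $\omega$.
\begin{enumerate}[label=\textit{Stage \arabic*:},leftmargin=*]
\item Player I writes a sequence $\gamma\in\Baire$ entry by entry.
After each entry, II either waits or ends the stage by naming $l,h$ such that $\theta_1(\gamma')\in V_h$ and $\theta_2(\gamma')\in V_l$ for all $\gamma'$ extending the entries written so far.
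If she waits forever, I wins exactly when $\theta_0(\gamma)=\omega$.
\item The players make the moves of the rounding game, and I loses if a content leaves $T_\omega$.
In any turn, I may end the stage by naming values $s_1,\dots,s_r$ of pairwise distinct rounded registers, $r\geq0$.
If he never does so and stays in $T_\omega$, he wins exactly when (R1) fails.
\item Player I writes $\gamma''\in\Baire$.
Provided he stayed in $T_\omega$, he wins exactly when $(\omega,\gamma'')\in F_{(l,s_1,\dots,s_r,h)}$.
\end{enumerate}
The available moves do not depend on $\omega$ and can be coded by natural numbers.
The set of pairs of a state and a play won by I is a union of the following sets: a closed set for Stage 1, a $G_\delta$ set for each register in Stage 2, and a closed set for each finite history entering Stage 3.
Its complement is therefore $\Pthree$.

A pump involves finitely many registers.
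Hence, after naming $l,h$, player II can win the remaining game exactly when she can win the rounding game of $(T_\omega,\rhd_\omega,l,h)$.
Suppose that $\pref_\omega$ is representable.
Player II waits until she can name such a pair.
If $\theta_0(\gamma)=\omega$, this eventually happens, by Theorem \ref{thm:game} and the continuity of $\theta_1$ and $\theta_2$.
So she wins.
If $\pref_\omega$ is not representable, Theorem \ref{thm:game} gives a $\gamma$ with $\theta_0(\gamma)=\omega$ for which she can never name such a pair.
Then she has no winning strategy.
\qed

\subsection{Proof of Theorem \ref{thm:complexity} (ii) and (iii)}

A \emph{position} is a binary word of even length.
Given a function $\rho$ from positions to $\N$, called the \emph{priority}, let $J(\rho)$ be the game in which I and II alternately write bits, and II wins if $\rho\to\infty$ along the play.
This game is determined.

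\begin{lemma}\label{lem:normal}
For every game set $A$ there is a Borel map $\omega\mapsto\rho_\omega$, with $\rho_\omega(\emptyset)=0$, such that $\omega\in A$ if and only if II has a winning strategy in $J(\rho_\omega)$.
\end{lemma}

\begin{proof}
Let a player announce a number $n$ by writing $0^n1$, while the bits of the opponent are ignored.
A player who never finishes an announcement loses.
This does not change the winner, and the winning set of II remains $\Pthree$, now in $\Omega\times\{0,1\}^\N$.
Write its complement as $\bigcup_n\bigcap_iO_{n,i}$, where the $O_{n,i}$ are open and decreasing in $i$, and $O_{n,0}$ is the whole space.

Let $r_n(\omega,p)$ be the largest $i\leq|p|$ such that $(\omega,x)\in O_{n,i}$ for all plays $x$ extending $p$.
By compactness, it is Borel in $\omega$.
It is non-decreasing along a play $x$, and unbounded exactly when $(\omega,x)\in\bigcap_iO_{n,i}$.
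Let $\rho_\omega(p)$ be the least $n<|p|$ such that $r_n$ is larger at $p$ than at the preceding position, and $\rho_\omega(p)=|p|$ if there is no such $n$.
Then $\rho_\omega\to\infty$ along $x$ if and only if each $r_n$ increases only finitely often, that is, if and only if II wins $x$.
\end{proof}

We use the following construction here and in Appendix \ref{app:finite}.
An \emph{address space} consists of a $G_\delta$ set of infinite words over a countable alphabet, called \emph{infinite points}, and countably many \emph{finite points}.
Each finite point has a finite word as its address, and an infinite point is its own address.
Distinct points have distance $2^{-j}$, where $j$ is the length of the longest common initial segment of their addresses.
This is a separable ultrametric, which becomes complete when all infinite words are added.
So an address space is Polish and zero-dimensional.
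Finite points are isolated, and the sets of points whose address extends $b\res j$ form a neighborhood base at the infinite point $b$.

\medskip
\noindent\textit{Step 1: The space.}
Consider words with letters $(n_k,e_k)\in\N\times\{0,1,*\}$, $k=0,1,\dots$.
An index $k$ with $e_k=*$ is a \emph{star}.
The \emph{tag} of an index $k$ is $(n_k,a)$, where $a\leq k$ is least such that $n_j\geq n_k$ for $a\leq j\leq k$.
An infinite word with $\liminf n_k=n<\infty$ has the tag $(n,a)$, where $a$ is least such that $n_j\geq n$ for all $j\geq a$.
In that case every index $k\geq a$ with $n_k=n$ also has the tag $(n,a)$.
The infinite words with a given tag form a $G_\delta$ set.

Let $Z$ be the topological sum of the following address spaces.
\begin{itemize}
\item For $m\in\N$ and a tag $c$, the space $Z_{m,c}$ has an infinite point $(m,b)$ for each infinite word $b$ with tag $c$.
It has two finite points $(m,w,k,-)$ and $(m,w,k,+)$, both with address $w\res k$, for each finite word $w$ and each star $k$ of $w$ with tag $c$.
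\item For each sign, the space $Z^\pm$ has one infinite point $z^\pm$ with address $000\cdots$.
It has a finite point $(m,w,\pm)$ with address $0^m$ for each $m\in\N$ and each finite word $w$.
\end{itemize}

\noindent\textit{Step 2: The preorder.}
Fix $\rho$.
We define \emph{valid} finite words $w$ together with their \emph{frontiers} $F(w)$, which are finite sets of positions.
The empty word is valid, with frontier $\{\emptyset\}$.
Suppose that $w$ is valid, $F(w)\neq\emptyset$, and $n$ is the largest priority in $F(w)$.
Then the valid one-letter extensions of $w$ are the following three.
\begin{itemize}
\item Appending $(n,*)$ removes all positions of priority $n$ from the frontier.
\item Appending $(n,e)$ with $e\in\{0,1\}$ \emph{expands} the first position $p$ of priority $n$ in the frontier, that is, replaces it by $pe0$ and $pe1$.
Here positions are ordered by length and then lexicographically.
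\end{itemize}
Along a valid word no position is expanded twice.
Also, $n_{k+1}<n_k$ after a star $k$, so distinct stars of a valid word have distinct tags.
A valid word with empty frontier is \emph{complete}.
It necessarily ends with a star.

Let $m\in\N$, and let $w$ be any finite word with stars $k_1<\dots<k_r$, $r\geq1$.
Declare
\[
(m,w,-)\sim(m,w,k_1,-),\qquad (m,w,k_i,+)\sim(m,w,k_{i+1},-)\quad(1\leq i<r),
\]
and, if $w$ is complete, also $(m,w,k_r,+)\sim(m,w,+)$.
These pairs are disjoint.
Let $\pref^\rho$ consist of the diagonal, these indifferences, and the single strict comparison $z^+\succ z^-$.
It is a preorder, and $\{(\rho,x,y):x\pref^\rho y\}$ is Borel.

For $m\in\N$ and a finite word $v$, let $C_{m,v}$ be the set of all points $(m,b)$, $(m,w,k,\pm)$, $(m,w,\pm)$ in which $b$ or $w$ extends $v$.
It is clopen, since its indicator is constant near every infinite point.
The indifference class of a finite point is clopen as well.
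All these sets are unions of indifference classes and avoid $z^\pm$, so their indicators, and the negatives of these, are continuous and increasing.
They separate any two non-indifferent points, except $z^-$ and $z^+$.
Moreover, $\pref^\rho$ is disjoint from the open set $Z^-\times Z^+$.

It follows that $\pref^\rho$ is closed.
It also follows that the existence of a continuous multi-utility, and that of a continuous Richter--Peleg utility, are both equivalent to
\begin{equation}\label{eq:sep}
f(z^+)>f(z^-)\quad\text{for some continuous increasing }f:Z\to\R .
\end{equation}

\noindent\textit{Step 3: If II has a winning strategy $\sigma$ in $J(\rho)$, then \eqref{eq:sep} holds.}
Call a position in which II has followed $\sigma$ a \emph{$\sigma$-position}.
An expansion preserves the number of $\sigma$-positions in the frontier, so every frontier contains at most one.
Call a finite or infinite word \emph{dead} if it has a valid initial segment whose frontier contains none.
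Appending a letter other than a star does not change whether a word is dead.

Put $f=0$ on $Z^-$ and $f=1$ on $Z^+$.
At the points $(m,b)$, $(m,w,k,-)$ and $(m,w,k,+)$, put $f=1$ if $b$, $w\res k$ and $w\res(k+1)$, respectively, is dead, and $f=0$ otherwise.
The empty word is not dead and complete words are.
So $f$ is constant on indifference classes, and it is increasing.
It remains to prove continuity at a point $(m,b)\in Z_{m,c}$, where $c=(n,a)$.

If $b$ is dead or has an invalid initial segment, then for some $j$ either all or none of the extensions of $b\res j$ are dead, and we are done.
Otherwise, each $F(b\res k)$ contains a $\sigma$-position $p_k$, and $p_{k+1}$ equals or extends $p_k$.
We claim that $\rho(p_j)<n$ for some $j\geq a$.

If not, then $\rho(p_k)=n$ for each of the infinitely many $k\geq a$ with $n_k=n$.
Since $\sigma$ is winning, the sequence $(p_k)$ must then be eventually equal to some $p$.
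For large $k$ with $n_k=n$, the index $k$ is not a star, because a star would remove $p$.
So a position no longer than $p$ is expanded at each such $k$.
There are only finitely many such positions, which proves the claim.

A valid step with $n_i\geq n$ leaves $p_j$ in the frontier.
Hence no extension of $b\res j$ with $n_i\geq n$ at all indices $i\geq j$ is dead.
By the definition of tags, this applies to the word that determines $f$ at any point of $Z_{m,c}$ whose address extends $b\res j$.
Thus $f=0$ near $(m,b)$.

\medskip
\noindent\textit{Step 4: Complete words of small cost.}
Let $f$ be continuous and increasing.
For a finite word $v$ whose last index $k$ is a star, put
\[
\delta_m(v)=\sup\{|f(m,w,k,+)-f(m,w,k,-)|:w\text{ extends }v\}\in[0,\infty].
\]
Let $\kappa_m(w)$ be the sum of $\delta_m(v)$ over the initial segments $v$ of $w$ which end with a star.
If $w$ is complete, then $|f(m,w,+)-f(m,w,-)|\leq\kappa_m(w)$.
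By continuity at $z^\pm$, we obtain
\begin{equation}\label{eq:collapse}
f(z^+)=f(z^-)\quad\text{if for every $m$ some complete $w$ has }\kappa_m(w)\leq2^{1-m}.
\end{equation}

\begin{lemma}\label{lem:greedy}
Let $v$ be valid, let $m\in\N$, and let $\tau$ be a strategy for I, that is, a map from positions to bits.
There is a finite or infinite word $b$ extending $v$ whose finite initial segments $w$ are valid and satisfy $\kappa_m(w)\leq\kappa_m(v)+2^{-m}$, and for which one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item The word $b$ is complete.
\item Some play won by II passes through a position $p\in F(v)$ and follows $\tau$ from $p$ on, and all its positions from $p$ on are expanded along $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\varepsilon_c>0$ for all tags $c$, with $\sum_c\varepsilon_c\leq2^{-m}$.
Start from $v$ and extend the current word $w$ as long as it is not complete.
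Let $n$ be the largest priority in $F(w)$, let $w'$ be $w$ followed by $(n,*)$, and let $c$ be the tag of the last index of $w'$.
If $\delta_m(w')\leq\varepsilon_c$, pass to $w'$.
Otherwise append $(n,\tau(p))$, where $p$ is the position due to be expanded.
The bound on $\kappa_m$ holds because stars have distinct tags.

Suppose that the resulting word $b$ is infinite.
Assume first that it has a tag $c=(n,a)$.
At each step $k\geq\max(a,|v|)$ with $n_k=n$, the last index of the candidate $w'$ has the tag $c$.
The points entering $\delta_m(w')$ then lie in $Z_{m,c}$ and have the address $b\res k$.
By continuity of $f$ at $(m,b)$, we have $\delta_m(w')\leq\varepsilon_c$ for large such $k$.
Then $k$ is a star and $n_{k+1}<n$, contradicting the choice of $a$.
Hence $n_k\to\infty$.

Each star shrinks the finite frontier, so infinitely many positions are expanded after $v$.
Each of them lies in $F(v)$, or equals $p\tau(p)0$ or $p\tau(p)1$ for another such position $p$.
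K\"onig's lemma gives an infinite path of them starting in $F(v)$.
A position expanded at step $k$ has priority $n_k$, so the priorities along this path tend to infinity.
This proves (ii).
\end{proof}

If II has no winning strategy in $J(\rho)$, then I has one.
Apply Lemma \ref{lem:greedy} to it, with $v$ empty.
Alternative (ii) is impossible, so \eqref{eq:collapse} shows that \eqref{eq:sep} fails.
Together with Step 3 and Lemma \ref{lem:normal}, this proves part (ii) of the theorem for the space $Z$, with $\pref_\omega\;=\;\pref^{\rho_\omega}$.

\medskip
\noindent\textit{Step 5: Part (iii) for the space $Z$.}
Let $\rho^0_\omega$ and $\rho^1_\omega$ be given by Lemma \ref{lem:normal} for $A$ and $\Omega\setminus A$, respectively.
For bits $e$ and positions $p$ define
\[
\rho_\omega(\emptyset)=0,\qquad\rho_\omega(e0p)=1+\rho^0_\omega(p),\qquad\rho_\omega(e1p)=\rho^1_\omega(p).
\]
With her first move, II chooses which of the two games is played.
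So she has a winning strategy in every state, and $\Omega_\infty=\Omega$.

Let $u(\omega,\cdot)$ be a continuous Richter--Peleg utility for every $\omega$, and form $\kappa_m$ from $f=u(\omega,\cdot)$.
We claim that $\omega\notin A$ if and only if
\begin{equation}\label{eq:decode}
\text{for every $m$ there is a valid $v$ with }F(v)=\{01\}\text{ and }\kappa_m(v)\leq2^{-m}.
\end{equation}
This condition is built by countable operations from $\rho_\omega$ and the values $u(\omega,x)$ at finite points.
So the claim proves (iii).

Let $\omega\notin A$, so that I has a strategy $\tau$ which wins from the position $00$.
Apply Lemma \ref{lem:greedy} to the one-letter word $(0,0)$, which has frontier $\{00,01\}$ and $\kappa_m=0$.
The position $01$ has priority $0$, while all extensions of $00$ have positive priority.
So $01$ stays in the frontier, unexpanded, until the frontier equals $\{01\}$.
If this never happened, then $b$ would not be complete, and the play in (ii) would pass through $00$, contradicting the choice of $\tau$.
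Thus \eqref{eq:decode} holds.

Let $\omega\in A$, so that I has a strategy which wins from $01$.
If \eqref{eq:decode} held, Lemma \ref{lem:greedy} would extend each of the words $v$ to a complete word with $\kappa_m\leq2^{1-m}$.
By \eqref{eq:collapse}, this contradicts $u(\omega,z^+)>u(\omega,z^-)$.

\medskip
\noindent\textit{Step 6: Passing to $X$.}
A Polish space which is not $\sigma$-compact contains a closed copy of $\Baire$, and $\Baire$ contains a closed copy of every zero-dimensional Polish space \cite[7.10 and 7.8]{kechris}.
So we may regard $Z$ as a closed subset of $X$, and extend each preorder by adding the diagonal of $X$.
This gives a closed Borel family.
By Tietze's theorem, continuous increasing functions on $Z$ extend to continuous increasing functions on $X$.
The continuous functions vanishing on $Z$ are increasing, and they separate each point outside $Z$ from every other point, in both directions.
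Hence $\Omega_\infty$ and $\Omega_{\mathrm{RP}}$ do not change.
Since Richter--Peleg utilities restrict to $Z$, both (ii) and (iii) carry over.
\qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\noindent\textit{Step 1: $\Omega_n$ is $\Stwo$, and (a) implies (b).}
Let $(W_i)$ be a countable base of $X$.
For $a\in[0,1]^\N$ put $u_a(x)=\inf\{a_i:x\in W_i\}$, a Borel function of $(a,x)$.
Every continuous $u:X_\omega\to[0,1]$ is the restriction of $u_a$ for $a_i=\sup u(W_i\cap X_\omega)$, where $\sup\emptyset=0$.
Let $R$ be the set of tuples $(\omega,a^1,\dots,a^n)$ for which the restrictions of $u_{a^1},\dots,u_{a^n}$ to $X_\omega$ are continuous and form a multi-utility.
Its definition imposes Borel conditions on all points and all convergent sequences, so $R$ is coanalytic.
Its projection is $\Omega_n$, since utilities can be rescaled to take values in $[0,1]$.

If $\Omega_n=\Omega$, Kond\^o's theorem gives a selector of $R$ which is defined on all of $\Omega$ and has a coanalytic graph.
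Preimages of Borel sets under it are $\Dtwo$.
By the isomorphism theorem for measures \cite[17.41]{kechris}, (a) implies that all $\Dtwo$ subsets of $\Omega$ are universally measurable.
Substituting the selector into $u_a$ gives (b).

\medskip
\noindent\textit{Step 2: (b) implies (c).}
We have $\Omega_2\subseteq\Omega_n$.
Now argue as in the proof of Corollary \ref{cor:conditional}.

\medskip
\noindent\textit{Step 3: A family attached to a coanalytic set.}
Let $P\subseteq\Omega\times(\R\setminus\Q)$ be coanalytic.
The set
\[
B=\{(\omega,z)\in\Omega\times\R^\N:\ z_i+r\notin P_\omega\text{ for all }i\in\N,\ r\in\Q\}
\]
is analytic.
Each section $B_\omega$ contains the countable dense set $Q\subseteq\R^\N$ of finitely supported rational sequences.
Take $V_s$, $T_\omega$ and $\pi$ from Lemma \ref{lem:presentation}, and choose $q_s\in Q\cap V_s$.
Let $Y$ be the address space whose infinite points are the elements of $\Baire$, and whose finite points are the pairs $(s,q)$ with $q\in Q\cap V_s$, with address $s$.

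Define $\varphi_\omega:Y\to B_\omega$ as follows.
If the address of $y$ has an initial segment outside $T_\omega$, let $\varphi_\omega(y)=q_s$ for the shortest such segment $s$.
Otherwise let $\varphi_\omega(s,q)=q$ and $\varphi_\omega(\beta)=\pi(\beta)$.
This map is onto, and it is Borel in $(\omega,y)$.
If $\beta$ is a branch of $T_\omega$, all points whose address extends $\beta\res j$ are mapped into $V_{\beta\res j}$.
Near every other point $\varphi_\omega$ is constant.
So $\varphi_\omega$ is continuous, and
\[
y\pref_\omega y'\quad\text{if and only if}\quad\varphi_\omega(y)=\varphi_\omega(y')
\]
defines a closed Borel family on $Y$.
It gives one on $Y\times\Baire$, which is homeomorphic to $\Baire$ \cite[7.7]{kechris}, by ignoring the second coordinate.
Representations pass in both directions, by projecting and by restricting to a slice.
We may therefore work on $Y$.

Suppose that $P_\omega\neq\emptyset$.
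Then $B_\omega$ is a countable power of a subset of $\R$ with dense complement.
It is thus zero-dimensional, and there is a continuous injection $g:B_\omega\to\R$ \cite[7.8]{kechris}.
The pair $(g\circ\varphi_\omega,-g\circ\varphi_\omega)$ is a continuous multi-utility, so $\omega\in\Omega_2$.

\medskip
\noindent\textit{Step 4: A finite multi-utility locates a point of $P_\omega$.}
Let $u:Y\to\R^k$ be a continuous multi-utility of $\pref_\omega$, for some finite $k$.
Then $u=\hat u\circ\varphi_\omega$ with an injective $\hat u:B_\omega\to\R^k$, and $\hat u(q)=u(\emptyset,q)$ for $q\in Q$.
Let $z\in B_\omega$, and write $z=\pi(\beta)$ for a branch $\beta$ of $T_\omega$.
For $q\in Q\cap V_{\beta\res j}$ we have $\hat u(q)=u(\beta\res j,q)$.
By continuity of $u$ at $\beta$, it follows that $\hat u(q)\to\hat u(z)$ as $q\to z$ in $Q$.

Let $E_\omega$ be the set of those $z\in\R^\N\setminus\{0\}$ such that the restriction of $\hat u$ to $Q$ has no limit at $z$, or has equal limits at $z$ and $-z$.
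By the previous paragraph and the injectivity of $\hat u$, for each $z\in E_\omega$ one of $z$ and $-z$ lies outside $B_\omega$.
That is,
\begin{equation}\label{eq:witness}
z\in E_\omega\quad\text{implies}\quad \pm z_i+r\in P_\omega\text{ for some sign, some }i\in\N\text{ and some }r\in\Q .
\end{equation}
If $E_\omega$ were empty, the limits would define a continuous map $\R^\N\setminus\{0\}\to\R^k$ which never takes the same value at $z$ and $-z$.
Its restriction to the unit sphere of $\R^{k+1}\times\{0\}$ would contradict the Borsuk--Ulam theorem.
So $E_\omega$ is non-empty, and hence so is $P_\omega$.

With Step 3, this shows that $\Omega_n$ is the projection of $P$ for every $n\geq2$.
Every $\Stwo$ subset of $\Omega$ is such a projection, which proves the first assertion of the theorem.

\medskip
\noindent\textit{Step 5: (c) implies (a).}
It suffices to treat a $\Dtwo$ set $D\subseteq\Omega=[0,1]$.
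Write $D$ as the projection of a coanalytic set with positive irrational second coordinates, and $\Omega\setminus D$ as the projection of one with negative irrational second coordinates.
Let $P$ be the union of these two sets.
The family of Step 3 then has $\Omega_2=\Omega$.

By (c) and Proposition \ref{prop:conditional}, there are a finite $k$, a Borel map $u:\Omega\times Y\to\R^k$ and a Borel set $\Omega'$ of full measure such that $u(\omega,\cdot)$ is a continuous multi-utility for each $\omega\in\Omega'$.
Since $Q$ is countable, the set $\{(\omega,z):\omega\in\Omega',\ z\in E_\omega\}$ is Borel.
By Step 4 its sections over $\Omega'$ are non-empty, so it has a Lebesgue measurable selector $z(\cdot)$.
Let $g$ range over the countably many measurable functions $\pm z_i(\cdot)+r$.
By \eqref{eq:witness},
\[
D\cap\Omega'=\bigcup_g\{\omega\in\Omega':\ g(\omega)>0\text{ and }(\omega,g(\omega))\in P\}.
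\]
As $P$ is universally measurable, each set in this union is Lebesgue measurable.
Hence so is $D$.
\qed

\end{document}
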